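\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\ii}{\mathrm i}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\kic}{\bar\kappa_{\mathrm{IC}}}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}

\begin{document}

\title[Spurious Minimisers of Signature Contrasts]{Spurious Minimisers of
Signature Contrasts\\ in Nonlinear Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

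\begin{abstract}
Schell and Oberhauser showed that many stochastic processes with independent
components are identifiable from their nonlinear mixtures, and proposed to recover
them by minimising a contrast built from signature cumulants. We establish two
limits to this method. First, for two components the contrast only tests whether
their total increments are independent, and its recovery and consistency guarantees
fail as stated. This failure is not confined to special sources. Whenever two
components have exchangeable endpoints with copula densities that are smooth and
positive on the closed square, the contrast has an infinite-dimensional family of
exact zeros that do not separate the source, however strong the temporal dependence.
For mixing sources and long windows, its zeros approach every smooth area-preserving
mixture. The proof is an analogue of Darmois' construction for increments. Second,
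the contrast can be repaired, but for a class of Markov sources every repair that
uses moments of order at most $m$ still has exact zeros with error of order $m^{-r}$
in a ball of $C^r$ demixing maps. This rate is sharp.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
In nonlinear blind source separation one observes a signal
\[
X_t=f(S_t),
\]
where the invertible map $f$ and the process $S=(S^1,\dots,S^d)$ are unknown and the
components $S^i$ are independent. The aim is to recover these components up to their
order and a monotone scaling. For random vectors this is impossible \cite{HP}, but
dependence over time can make it possible \cite{HM}.

Schell and Oberhauser \cite{SO} treat the problem in two steps. They first show that
for broad classes of sources, called \emph{contrastive}, a transformation $h(X)$ has
independent components only if it recovers $S$. They then propose to find such an
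$h$ by minimising an explicit function $\kic(h(X))$ of signature cumulants. Their
Theorem~4 states that every minimiser recovers the source. Their Theorem~5 states
that this remains true to any accuracy if the contrast is capped at a high enough
signature level and estimated from enough data.\footnote{Statements and numbering
refer to the arXiv version of \cite{SO}.} We ask how far this second step can be
taken:
\begin{quote}
\emph{For which sources does a signature contrast determine the demixing, and how
high must its level be for a given accuracy?}
\end{quote}
A short example shows that the first question is not settled by \cite{SO}.

\begin{example}\label{ex:intro}
The signature of a real-valued path on $[0,1]$ is a function of its total increment.
As a result, for $d=2$ the contrast $\kic(Y)$ vanishes as soon as $Y^1_1-Y^1_0$ and
$Y^2_1-Y^2_0$ are independent (Lemma~\ref{lem:zero}). Take two independent Gaussian
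processes, scale their increments to unit variance, and rotate by $45$ degrees. The
increments are still independent, so this mixture is a global minimiser.
\end{example}

One could hope that this is an accident of Gaussianity. For linear mixtures it is,
since independent non-Gaussian increments determine the demixing by Comon's theorem
\cite{COM}. We show that for nonlinear mixtures it is not, and that a quantitative
obstacle remains after the contrast has been repaired.

\begin{description}[leftmargin=1.5em]
\item[Spurious Minimisers for Reversible Sources] For every source with two
regularly reversible components (Definition~\ref{def:rev}), we construct an
infinite-dimensional family of non-separating diffeomorphisms at which the contrast
vanishes at all levels and on all sampling grids (Theorems~\ref{thm:darmois}
and~\ref{thm:spurious}).
\item[The Optimal Rate in the Capping Level] For contrasts of order $m$, including
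those based on time-augmented signatures, we prove an error bound $\gtrsim m^{-r}$
over $C^r$ demixing maps, with a fixed source and infinite data. A matching upper
bound holds for one of the copula models of \cite{SO} (Theorem~\ref{thm:cap}).
\end{description}
The identifiability results \cite[Theorems 2 and 3]{SO}, which assume independence
of the full component processes, are not affected.

Section~\ref{sec:summary} explains the ideas informally. Section~\ref{sec:contrast}
recalls the contrast and determines its zeros. Section~\ref{sec:main} contains the
main construction and Section~\ref{sec:examples} lists sources to which it applies.
Section~\ref{sec:cap} treats the capping level. Two analytic lemmas are proved in
the appendix.

\section{Summary of Contribution}\label{sec:summary}

\subsection{Non-Identifiability From Increments (Theorems \ref{thm:darmois},
\ref{thm:spurious})}
Darmois' construction gives a triangular map that makes the coordinates of a random
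vector independent, see \cite{HP}. We need a map $H$ that does this for the
difference $H(V)-H(U)$ of two \emph{dependent} random vectors. The same map acts on
both, and the resulting equation is nonlocal. Its linearisation at a smooth map is a
smoothing operator, so the inverse function theorem does not apply directly.

We make use of the monotone scaling that the problem leaves free. We choose a scaling
which gives the marginal densities one mild singularity and a particular convex
profile. The linearisation then gains only finitely many derivatives and is
invertible. Reversibility makes the law of the increment symmetric, so half of the
equations hold automatically. The unused half of the unknowns parametrises the
spurious solutions.

\subsection{Capping (Theorem \ref{thm:cap})}
A theorem of Borsuk--Ulam type gives a circle of monotone scalings of $S^1$, of
amplitude $m^{-r}$, that moments of order $m$ cannot tell apart. This stays true if a
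different scaling is used at each time. We let the current value of $S^2$ select the
point on the circle. The result is a mixture whose moments up to order $m$ are those
of a process with independent components.

\subsection{Notation}
A process is \emph{IC} if its components are independent. A map is \emph{monomial}
if it is a permutation of coordinates composed with strictly monotone scalings. We
describe a demixing $h$ by its \emph{residual} $\varrho=h\circ f$, so that
$h(X)=\varrho(S)$ and separation means that $\varrho$ is monomial. We write
$\Delta Y=Y_1-Y_0$, $Q=[0,1]^2$ and $\check\varphi(x)=\varphi(-x)$. The interior of
$Q$ is $Q^\circ$. Constants $C$ may change from line to line.

\section{The Signature Contrast of Schell and Oberhauser}\label{sec:contrast}
\noindent
Let $Y$ be a continuous process on $[0,1]$ with paths of bounded variation in
$\R^d$, $d\ge2$. Time series are interpolated linearly, and other time windows are
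rescaled to $[0,1]$. The signature $\sig(Y)$ is the noncommutative power series whose
coefficient at the word $u=i_1\cdots i_m$ is
\[
\sig_u(Y)=\int_{0\le t_1\le\dots\le t_m\le1}dY^{i_1}_{t_1}\cdots dY^{i_m}_{t_m}.
\]
Put $\kappa=\log\E\sig(Y)$ and
$\bar\kappa_u=\kappa_u/\prod_l\kappa_{i_li_l}^{1/2}$, extended additively to sums of
words. The contrast of \cite[Proposition 4]{SO} is
\begin{equation}\label{eq:contrast}
\kic(Y)=\sum_{j=2}^d\ \sum_{u}\ \sum_{p\ge1}\big(\bar\kappa_{u\sh j^p}\big)^2 .
\end{equation}
Here $u$ runs over the nonempty words in $\{1,\dots,j-1\}$, the word $j^p$ repeats
the letter $j$ exactly $p$ times, and $\sh$ is the sum over all interleavings.
Capping at level $m$ keeps the terms with $|u|+p\le m$. The contrast is
\emph{defined} if the expected signature exists and each
$\kappa_{ii}=\frac12\operatorname{Var}\Delta Y^i$ is positive.

\begin{lemma}\label{lem:zero}
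If $\kic(Y)$ is defined, it vanishes if and only if
$\Cov(\sig_u(Y),(\Delta Y^j)^p)=0$ for all $(j,u,p)$ in \eqref{eq:contrast}. In
particular it vanishes if
\begin{equation}\label{eq:star}
(Y^1,Y^2),\,Y^3,\dots,Y^d\ \text{ are independent, \ and }\
\Delta Y^1,\Delta Y^2\ \text{ are independent.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$. Let $\pi$ be the homomorphism of power series that fixes the letters below
$j$, sends $j$ to a central variable $t$, and sends the other letters to $0$. The
coefficient of $ut^p$ in $\pi(x)$ is $x_{u\sh j^p}$. The shuffle identity
$\sig_{u\sh v}=\sig_u\sig_v$ and $\sig_{j^p}=(\Delta Y^j)^p/p!$ give
\[
\pi(\kappa)=\log\E\big[\sig(Y^1,\dots,Y^{j-1})\,e^{t\Delta Y^j}\big].
\]
This series has no mixed coefficients exactly if it equals
$\log\E\sig(Y^1,\dots,Y^{j-1})+\log\E e^{t\Delta Y^j}$. As $t$ is central, this says
that the expectation factorises.
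\end{proof}

The factorisation criterion is that of Bonnier and Oberhauser
\cite[Theorem 1.2]{BO}. Their theorem concerns unparametrised paths, and in dimension
one such a path retains only its increment. In \cite[Proposition 4]{SO} it is applied
to the component processes themselves.

Condition \eqref{eq:star} passes to the linear interpolation of $Y$ along any grid
containing $0$ and $1$. So \emph{if \eqref{eq:star} holds, the contrast vanishes at
every capping level and on every such grid}, whenever it is defined.

\begin{proposition}\label{prop:false}
For every $d\ge2$, Proposition~4 and Theorems~4 and~5 of \cite{SO} fail as stated.
\end{proposition}

\begin{proof}
Let the $S^i$ be independent centred Gaussian processes with covariances
$\exp(-(t-s)^2/a_i^2)$. For almost every $(a_i)$ this source is contrastive
\cite[Proposition 2(i)]{SO}. Let $f=\mathrm{id}$, let $h$ act on the first two
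coordinates as in Example~\ref{ex:intro}, and take the candidate class
$\Theta=\{\mathrm{id},h\}$. The paths are smooth and their length has Gaussian tails.
So the expected signatures have infinite radius of convergence, and they determine the
laws of the signatures \cite{CL}.\footnote{This is the sense in which we read the
assumption in \cite{SO} that expected signatures characterise laws. They cannot
characterise more, because signatures ignore translations and time changes.} Both $S$
and $h(S)$ satisfy \eqref{eq:star}, so both have contrast zero.

With positive probability $S^1_{1/2}<S^1_1<S^1_0$. On this event let $s<1$ be the
first time with $S^1_s=S^1_1$. By independence, almost surely $S^i_s\ne S^i_1$ for
all $i\ge2$. Then every coordinate of $h(S)$ takes different values at $s$ and $1$,
whereas every monomial image of $S$ has a coordinate that does not. So $h(S)$ is at
positive uniform distance from these images. This contradicts Theorem~4. By
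\cite[Theorem 3]{SO} the process $h(S)$ is not IC, which contradicts Proposition~4.

Finally, by the ergodic theorem the empirical contrast of $h(S)$ tends to zero almost
surely for each cap and each equidistant grid. The constant sequence $h$ is therefore
a sequence of approximate minimisers of the kind admitted in Theorem~5.
\end{proof}

\begin{remark}
No other function of the law of the signature is a valid contrast for all contrastive
sources. Let $S_t=U+tZ$, where $Z$ is standard normal in $\R^d$ and the
$U^i\sim N(0,\sigma_i^2)$ have distinct variances, all independent. The mixed
log-derivative of the density of $(S^i_s,S^i_t)$ is $(1+st/\sigma_i^2)/(t-s)^2$. So
$S$ is $\gamma$-contrastive in the sense of \cite{SO}, with the time pairs
$(0,1),(\frac12,1),(0,1)$. But $\sig(RS)=\exp(RZ)$ has the same law for all rotations
$R$. A repair has to augment the path.
\end{remark}

\section{A Non-Identifiability Theorem for Reversible Sources}\label{sec:main}

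\subsection{Overview}
By Lemma~\ref{lem:zero} it suffices to mix two components while keeping their
increments independent. This involves only the law of their endpoints. We call a
$C^\infty$ probability density $k$ on $Q\times Q$ a \emph{pair density} if
$k(u,v)=k(v,u)$. Fix two symmetric, strictly positive $C^\infty$ probability
densities $c_1,c_2$ on $[0,1]^2$ and set
\[
k_0(u,v)=c_1(u_1,v_1)\,c_2(u_2,v_2).
\]
We solve the problem for all pair densities near $k_0$. The case $k=k_0$ gives
spurious solutions at any strength of temporal dependence. The case $k_0=1$ gives
solutions that are far from monomial when the dependence is weak.

\subsection{Main Theorem}

\begin{theorem}[A Darmois Construction for Increments]\label{thm:darmois}
For every integer $r\ge2$ there are a $C^r$-diffeomorphism $\alpha:(0,1)\to\R$,
constants $N,C,\delta>0$ and an infinite-dimensional Banach space $E$ with the
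following property. For every pair density $k$ with $\|k-k_0\|_{C^N}\le\delta$ there
are pairwise distinct $C^r$-diffeomorphisms $H_e:Q^\circ\to\R^2$, indexed by
$e\in E$ with $\|e\|\le\delta$, such that for $(U,V)\sim k$:
\begin{enumerate}[label=\upshape(\roman*)]
\item $H_e(V)-H_e(U)$ has independent coordinates, and $H_e(U)$ has a finite
exponential moment;
\item $\sup_{Q^\circ}|(\alpha\times\alpha)^{-1}\circ H_e-\mathrm{id}|
\le C(\|k-k_0\|_{C^N}+\|e\|)$;
\item if $k=k_0$ and $e\ne0$, then $H_e$ is not monomial, and yet $H_e(V)-H_e(U)$
has the law of $(\alpha\times\alpha)(V)-(\alpha\times\alpha)(U)$.
\end{enumerate}
\end{theorem}

The proof uses spaces that allow jumps in high derivatives. For $a\in(0,\frac12)$ let
$\omega(x)=(1+x^2)^{-1}\exp(-a\sqrt{1+x^2})$. Then
\begin{equation}\label{eq:omega}
|\omega^{(j)}|\le C_j\,\omega,\qquad \omega*\omega\le C\omega,\qquad
\textstyle\int_{|x|}^\infty\omega\le C\omega(x).
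\end{equation}
On $\R^p$, $p\in\{1,2\}$, put $\Omega(x)=\prod_i\omega(x_i)$. For a multi-index $s$,
let $\W^s$ be the Banach space of distributions $\varphi$ whose derivatives
$\partial^j\varphi$, $j\le s$ coordinatewise, are Radon measures with
\[
\|\varphi\|=\sum_{j\le s}\ \sup_x\frac{|\partial^j\varphi|(x+(0,1)^p)}{\Omega(x)}
<\infty .
\]
Let $\B^s$ be the same space with $\Omega$ replaced by $1$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}[label=\upshape(\alph*)]
\item Convolution is bounded from $\W^s\times\W^t$ to $\W^{s+t}$.
\item For $\varphi\in\W^s$ we have $|\partial^j\varphi|\le C\|\varphi\|\Omega$ if
all $j_i\le s_i-1$, and $\partial^j\varphi$ is continuous if all $j_i\le s_i-2$.
Division by $\Omega$ is an isomorphism $\W^s\to\B^s$.
\item If all $s_i\ge2$, then $\B^s$ is a Banach algebra up to an equivalent norm, and
it acts boundedly on $\W^s$ by multiplication. For real $\varphi\in\B^s$ and $\psi$
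smooth near the closure of its range, $\psi(\varphi)\in\B^s$. Moreover
$\|e^{\ii\varphi}\|\le C(1+\|\varphi\|)^{|s|}$.
\item If $t\ge\max(2,s_i)$, multiplication by $\psi(x_i)$ has norm at most
$C\|\psi\|_{\B^t(\R)}$ on $\W^s$.
\end{enumerate}
\end{lemma}

The next lemma provides the scaling at which the linearised problem is invertible.

\begin{lemma}\label{lem:iso}
For each even $n\ge4$ there are $a\in(0,\frac12)$ and a probability density
$w\in\W^n(\R)$ with $\inf w/\omega>0$ such that, for $G$ its distribution function,
\[
Tb(z)=\int_{\R^2}\prod_{i=1}^2\Big[c_i\big(G(x_i),G(x_i+z_i)\big)\,w(x_i)\Big]\,
b(x+z)\,dx
\]
defines an isomorphism $T:\W^{(n+1,n)}\to\W^{(2n+1,2n)}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:darmois}]
Take an even $n\ge r+2$, take $a,w,G$ from Lemma~\ref{lem:iso}, and put
$\alpha=G^{-1}$.

\emph{Step 1: the candidate maps.} For real $b\in\W^{(n+1,n)}$ let
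\[
\gamma(x)=\frac{b(x)}{w(x_2)},\qquad g_b(x)=\big(G(x_1)+\gamma(x),\,G(x_2)\big),
\qquad \rho_b=w\otimes w+\partial_1b .
\]
Then $\rho_b$ is the Jacobian determinant of $g_b$. By Lemma~\ref{lem:calc},
$\omega/w\in\B^n(\R)$, the map $b\mapsto\gamma$ is bounded into $\B^{(n+1,n)}$, and
$|\gamma|+|\partial_1\gamma|\le C\|b\|\,\omega(x_1)$. So for small $b$ the first
coordinate of $g_b$ has positive derivative in $x_1$ and increases from $0$ to $1$.
Hence $g_b$ is a $C^{n-2}$-diffeomorphism from $\R^2$ onto $Q^\circ$.

Put $H=g_b^{-1}$. The density of $H(U)$ is at most $C\rho_b\le C\Omega$, which gives
the exponential moment. The increment $H(V)-H(U)$ has the density
\[
q_b(z)=\int k\big(g_b(x),g_b(x+z)\big)\,\rho_b(x)\,\rho_b(x+z)\,dx .
\]

\emph{Step 2: an equation for $b$.} For smooth $\psi$ on $Q$, the chain rule gives
\[
\partial_t\big[\psi(g_{tb})\rho_{tb}\big]=\partial_1\big[\psi(g_{tb})\,b\big].
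\]
Extend $k$ to a $2\pi$-periodic function and write
$k(u,v)=\sum_{l,l'\in\mathbb Z^2}k_{ll'}e^{\ii l\cdot u}e^{\ii l'\cdot v}$, where
$|k_{ll'}|\le C\|k\|_{C^N}(1+|l|+|l'|)^{-N}$. With
$P_l=e^{\ii l\cdot g_{tb}}\rho_{tb}$ and $R_l=e^{\ii l\cdot g_{tb}}\,b$ we obtain
\[
q_{tb}=\sum k_{ll'}\,\check P_l*P_{l'},\qquad
\partial_tq_{tb}=\partial_1\sum k_{ll'}\big(\check P_l*R_{l'}-\check R_l*P_{l'}\big).
\]
By Lemma~\ref{lem:calc}(c), the norms of $P_l\in\W^{(n,n)}$ and
$R_l\in\W^{(n+1,n)}$ grow polynomially in $l$. We fix $N$ so large that these sums,
and those in Step~3, converge absolutely. Because $k$ is symmetric,
$\sum k_{ll'}\check R_l*P_{l'}$ is the reflection of $\sum k_{ll'}\check P_l*R_{l'}$.
Therefore
\begin{equation}\label{eq:key}
q_b(z)-q_0(z)=\partial_{z_1}\big[A_k(b)(z)-A_k(b)(-z)\big],
\end{equation}
where $A_k(b)=\int_0^1\sum k_{ll'}\check P_l*R_{l'}\,dt$, that is,
\begin{equation}\label{eq:A}
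A_k(b)(z)=\int_0^1\!\!\int k\big(g_{tb}(x),g_{tb}(x+z)\big)\,\rho_{tb}(x)\,b(x+z)
\,dx\,dt .
\end{equation}

\emph{Step 3: $A_k$ is locally invertible.} Write $A_k(b)=T_k(b)\,b$, where the linear
operator $T_k(b)$ acts on the last factor in \eqref{eq:A}. By Lemma~\ref{lem:calc} it
maps $\W^{(n+1,n)}$ to $\W^{(2n+1,2n)}$ with norm at most $C\|k\|_{C^N}$. It is
linear in $k$. Near $b=0$ it is Lipschitz in $b$ with constant $C\|k\|_{C^N}$, since
\[
e^{\ii\varphi}-e^{\ii\varphi'}
=\ii(\varphi-\varphi')\int_0^1e^{\ii(t\varphi+(1-t)\varphi')}\,dt .
\]
Also $T_{k_0}(0)=T$. So on a small ball $\|b\|\le\eta$, the map $A_k-T$ vanishes at
$0$ and has Lipschitz constant at most $C(\eta+\|k-k_0\|_{C^N})$. By
Lemma~\ref{lem:iso} and the contraction principle, for all $k$ near $k_0$ and all
small real $y\in\W^{(2n+1,2n)}$, the equation $A_k(b)=y$ has a real solution with
$\|b\|\le C\|y\|$.

\emph{Step 4: the right-hand side.} For $k=k_0$ the density $q_0$ is a product
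$p_1\otimes p_2$, with $p_i\in\W^{2n}(\R)$. For general $k$ let
$p(z_2)=\int q_0\,dz_1$ and $\zeta=p_1\otimes p-q_0$. The function $\zeta$ is even,
satisfies $\int\zeta\,dz_1=0$, depends linearly on $k$, and vanishes for $k=k_0$. Its
norm in $\W^{(2n,2n)}$ is thus at most $C\|k-k_0\|_{C^N}$. Define
\[
\Gamma(z)=\int_{-\infty}^{z_1}\zeta(x,z_2)\,dx=-\int_{z_1}^\infty\zeta(x,z_2)\,dx .
\]
Then $\Gamma$ is odd, and by \eqref{eq:omega} it obeys the same bound in
$\W^{(2n+1,2n)}$. Let
\[
E=\Big\{e\in\W^{(2n+1,2n)}\text{ real}\ :\ \check e=e,\ \
{\textstyle\int} e(z_1,z_2)\,dz_2=0\text{ for all }z_1\Big\}.
\]
This is a closed subspace of infinite dimension. For small $e\in E$ solve
$A_k(b)=\frac12\Gamma+e$ and put $H_e=g_b^{-1}$. Distinct $e$ give distinct $b$.

The even term $e$ cancels in \eqref{eq:key}. Hence
$q_b=q_0+\partial_1\Gamma=p_1\otimes p$, which proves (i). The supremum in (ii) equals
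$\sup|\gamma|\le C\|b\|$, which proves (ii). If $k=k_0$, then $\Gamma=0$ and
$q_b=q_0$. If in addition $H_e$ is monomial, then $\gamma$ depends on $x_1$ only, and
\eqref{eq:A} factorises as $e=A_{k_0}(b)=\beta\otimes p_2$ for some function $\beta$.
Integrating over $z_2$ gives $\beta=0$, so $e=0$. This proves (iii).
\end{proof}

\subsection{Consequences for the Contrast}

\begin{definition}[Regularly Reversible]\label{def:rev}
A real process $Z$, in discrete or continuous time, is \emph{regularly reversible
over $[0,\tau]$} if, for some $C^\infty$-diffeomorphism $F:\R\to(0,1)$, the pair
$(F(Z_0),F(Z_\tau))$ has a density that extends to a symmetric, strictly positive
$C^\infty$ function on $[0,1]^2$.
\end{definition}

\begin{theorem}\label{thm:spurious}
Let $S$ be an IC process in $\R^d$, $d\ge2$, and let $r\ge2$.
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $S^1,S^2$ be regularly reversible over $[0,1]$. Then there are non-monomial
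$C^r$-diffeomorphisms $\varrho$ of $\R^d$, injectively parametrised by a punctured
ball in an infinite-dimensional Banach space, for which $\varrho(S)$ satisfies
\eqref{eq:star}.
\item Let $S^1,S^2$ be regularly reversible over $[0,\tau]$ for all large $\tau$, with
fixed maps $F_1,F_2$ and with densities that tend to $1$ in $C^\infty([0,1]^2)$ as
$\tau\to\infty$. Let $\Phi$ be any area-preserving $C^\infty$-diffeomorphism of $Q$.
Then for all large $\tau$ there is a $C^r$-diffeomorphism $\varrho_\tau$ of $\R^d$
such that $\varrho_\tau(S)$ satisfies \eqref{eq:star} over $[0,\tau]$. After a fixed
monotone scaling, its first two coordinates converge uniformly to
$\Phi\circ(F_1\times F_2)$.
\end{enumerate}
In both cases, and for every mixing $f$, the corresponding demixing is a global
minimiser of the contrast at every capping level and on every grid, whenever the
contrast is defined.
\end{theorem}

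\begin{proof}
For (i), let $c_i$ be the densities of Definition~\ref{def:rev}, and apply
Theorem~\ref{thm:darmois} with $k=k_0$ and $e\neq0$. Let $\varrho$ act as
$H_e\circ(F_1\times F_2)$ on the first two coordinates and as the identity on the
others.

For (ii), let $k^\tau_0$ be the pair density of the endpoints of
$(F_1(S^1),F_2(S^2))$. After $\Phi$ is applied, the endpoints have the pair density
$k^\tau_0(\Phi^{-1}u,\Phi^{-1}v)$, which tends to $1$ in $C^N$. Apply
Theorem~\ref{thm:darmois} to it with $c_1=c_2=1$ and $e=0$, and use
$H_0\circ\Phi\circ(F_1\times F_2)$ on the first two coordinates. The convergence is
part (ii) of that theorem. The last assertion is Lemma~\ref{lem:zero}.
\end{proof}

If $S$ is stationary and $S^3,\dots,S^d$ have all moments and non-constant increments,
then the contrasts in question are defined on every finite grid, by
Theorem~\ref{thm:darmois}(i). Part (ii) says that on long windows the contrast
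inherits the area-preserving ambiguity of static nonlinear ICA, which temporal
dependence was meant to remove.

\subsection{Related Work}
The closest earlier counterexamples are those of Hyv\"arinen and Pajunen \cite{HP},
who use Darmois' construction and measure-preserving maps for a single random vector.
These give zeros of $\kic$ if $S_0$ is deterministic, or if $S_0$ and $S_1$ are
independent and identically distributed. They do not handle dependent endpoints.
Increments have also been used for separation, for instance through local linear
unmixing of derivatives in \cite{EBRJ}. That method conditions on the position of the
signal, which $\kic$ does not do for $d=2$.

Later identifiability results for time-dependent sources \cite{H21,H24,WWLGZ} use more
of the law of the process, and the robustness theory of \cite{Sch} is built around
linear mixtures. We know of no earlier analysis of the zeros of $\kic$. It is well
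known that signatures forget the parametrisation and that time augmentation restores
it \cite{CO}. The proof of Lemma~\ref{lem:iso} combines three classical devices:
P\'olya's convexity criterion for positive Fourier transforms, the Fredholm theory of
paired convolution operators \cite{GF}, and the exponential conjugation of Combes and
Thomas \cite{CT}.

\section{Examples of Affected Sources}\label{sec:examples}

\subsection{Copula-Based Time Series}
Consider stationary Markov chains with a smooth positive marginal density on $\R$. Let
their copula be a Frank copula, or have the density $1+\theta(1-2x)(1-2y)$ with
$0<|\theta|<1$. Such sources are contrastive by \cite[Corollary 2]{SO}. The copula
density $c$ is symmetric, smooth and positive on $[0,1]^2$, and so are its iterates
$c^{(\tau)}$. Doeblin's theorem gives $c^{(\tau)}\to1$ uniformly. Differentiating
\[
c^{(\tau)}(x,y)=\iint c(x,u)\,c^{(\tau-2)}(u,v)\,c(v,y)\,du\,dv
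\]
gives convergence in $C^\infty$. So Theorem~\ref{thm:spurious}(i) applies to every
window, and (ii) applies as well.

\subsection{A Stationary Diffusion}
Let $Z$ be the height of a stationary Brownian motion on the unit two-sphere. In terms
of Legendre polynomials, $(Z_0,Z_\tau)$ has the density
$\frac14\sum_j(2j+1)e^{-j(j+1)\tau/2}P_j(x)P_j(y)$. This is smooth on $[-1,1]^2$,
positive as an average of the heat kernel, and tends to $\frac14$ in $C^\infty$. The
poles are never hit. So both parts of Theorem~\ref{thm:spurious} apply to independent
copies of $\operatorname{artanh}Z$, run at any constant speeds and sampled on a grid.

\section{The Optimal Rate for the Capping Limit}\label{sec:cap}

\subsection{Repaired Contrasts}
Let $Y=(Y_t)_{t=0}^{\tau}$, $\tau\ge1$, be a bounded time series in $\R^2$. Define
\[
\mathcal C_m(Y)=\sum_{\deg P+\deg P'\le m}\Cov\big(P(Y^1),P'(Y^2)\big)^2,
\]
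where $P$ and $P'$ run over the monomials in $\tau+1$ variables. By the
Stone--Weierstrass theorem, $Y$ is IC if and only if $\mathcal C_m(Y)=0$ for all $m$.
So this is a valid repair.

It is also the strictest contrast of order $m$. If $\mathcal C_m(Y)=0$, then the
moments of $Y$ up to degree $m$ are those of an IC process. Every function of these
moments that vanishes on IC processes then vanishes at $Y$. Signature coordinates up to
level $m$ are polynomials of degree at most $m$ in the samples, also after time,
base-point or lead--lag augmentation. A spurious zero of $\mathcal C_m$ is therefore a
spurious zero of every contrast of level $m$ built from their expectations.

\subsection{Matching Bounds}
Let $S^1,S^2$ be independent stationary Markov chains with uniform marginals on
$[-1,1]$. Fix $r\ge2$ and $L\ge2$. Let $\mathcal H$ be the set of
$C^r$-diffeomorphisms $\varrho$ of $[-1,1]^2$ for which all partial derivatives up to
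order $r$ of the coordinates of $\varrho$ and $\varrho^{-1}$ are bounded by $L$. For
$Y=\varrho(S)$, with $\sigma$ ranging over the permutations of $\{1,2\}$, put
\begin{gather*}
\err(\varrho)=\min_{\sigma}\max_i
\big\|S^i_0-\E[S^i_0\mid Y^{\sigma(i)}_0]\big\|_{L^2},\\
\varepsilon_m=\sup\{\err(\varrho):\varrho\in\mathcal H,\
\mathcal C_m(\varrho(S))=0\}.
\end{gather*}
This error is unchanged when the outputs are permuted or monotonically rescaled.

\begin{theorem}\label{thm:cap}
There are constants $C<\infty$, independent of $m\ge2$ and $\tau\ge1$, such that:
\begin{enumerate}[label=\upshape(\roman*)]
\item if the transition density of $S^1$ is a polynomial, then
$\varepsilon_m\ge C^{-1}m^{-r}$;
\item if $S^i$ has the transition density $\frac12(1+\theta_iuv)$, where
$0<\theta_2<\theta_1<1$, then
\[
C^{-1}m^{-r}\le\varepsilon_m\le Cm^{-r}.
\]
\end{enumerate}
\end{theorem}

The sources in (ii) have the second copula of Section~\ref{sec:examples}, so they are
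contrastive. We use Dold's theorem \cite{Dold} in the following form: for a prime
$\ell$, there is no continuous equivariant map from a $(\nu-1)$-connected free
$\mathbb Z_\ell$-complex to the sphere $S^{\nu-1}$ with a free linear
$\mathbb Z_\ell$-action.

\begin{proof}[Proof of \textup{(i)}]
Let the transition density have degree at most $D\ge1$ in each variable. The joint
density of $(S^1_0,\dots,S^1_\tau)$ then has degree less than $q=2D+1$ in each
variable. Choose a prime $\ell>q$ and put
\[
\mathcal J=\{(i,j,p):\ i>j\ge0,\ i+j\le q,\ 0\le p<m+q\},\qquad
\nu=2|\mathcal J|,\qquad K=2\nu .
\]
Then $K\le Cm$. Fix a real $\chi\in C_c^\infty(0,1)$ with $\chi\neq0$. For
$z\in\mathbb C^K$ let
\[
Z(y)=\sum_{l=1}^Kz_l\,\chi\big(\tfrac K2(y+1)-l+1\big),\qquad
\Psi(z)=\Big(\int_{-1}^1Z^i\bar Z^jy^p\,dy\Big)_{(i,j,p)\in\mathcal J}.
\]

Let $\Pi\subset\mathbb C$ be the convex hull of the $\ell$-th roots of unity, and let
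$\Sigma$ be the $\nu$-skeleton of the polytope $\Pi^K$. As the $\nu$-skeleton of a
contractible complex, $\Sigma$ is $(\nu-1)$-connected. Multiplication by
$\lambda=e^{2\pi\ii/\ell}$ acts freely on $\Sigma$. It multiplies the coordinate
$(i,j,p)$ of $\Psi$ by $\lambda^{i-j}$, and this action is free on the unit sphere of
$\mathbb C^{\mathcal J}=\R^\nu$ because $0<i-j<\ell$. By Dold's theorem, $\Psi$ has a
zero $z\in\Sigma$. A face of dimension at most $\nu$ has at least $K-\nu=K/2$ factors
that are vertices. Hence
\begin{equation}\label{eq:spread}
\max_l|z_l|\le1,\qquad\int_{-1}^1|Z|^2\ge\int\chi^2 .
\end{equation}

Define
\[
g_\vartheta(y)=y+\delta K^{-r}\operatorname{Re}\big(e^{\ii\vartheta}Z(y)\big),\qquad
\varrho^{-1}(y_1,y_2)=\big(g_{\pi y_2}(y_1),\,y_2\big).
\]
The perturbation has $C^r$-norm at most $C\delta$, uniformly in $K$. So for a small
$\delta>0$ depending only on $r$ and $\chi$, we have $g_\vartheta'\ge\frac12$ and
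$\varrho\in\mathcal H$.

For $0\le j<q$ and $0\le p\le m$, substitution and integration by parts give
\[
I_{j,p}(\vartheta):=\int_{-1}^1u^j\,g_\vartheta^{-1}(u)^p\,du
=\frac1{j+1}\Big(\big[y^{p+j+1}\big]_{-1}^1
-p\int_{-1}^1y^{p-1}g_\vartheta(y)^{j+1}\,dy\Big).
\]
Expand $g_\vartheta^{j+1}$ in powers of $y$, $e^{\ii\vartheta}Z$ and
$e^{-\ii\vartheta}\bar Z$. Every term that depends on $\vartheta$ integrates to a
multiple of a coordinate of $\Psi(z)$ or of its conjugate. So $I_{j,p}$ is constant.

Now $Y^2=S^2$ and $Y^1_t=g^{-1}_{\pi S^2_t}(S^1_t)$. For a monomial $P$ of degree at
most $m$, the conditional expectation $\E[P(Y^1)\mid S^2]$ is a fixed linear
combination of products $\prod_tI_{j_t,p_t}(\pi S^2_t)$. It is therefore deterministic,
and $\mathcal C_m(Y)=0$.

It remains to bound the error. The density of $Y_0$ is at least $\frac18$ on the
square. For fixed $y_1$, the function $\operatorname{Re}(e^{\ii\pi y_2}Z(y_1))$ has
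integral zero over $y_2\in[-1,1]$, and its square has integral $|Z(y_1)|^2$. So by
\eqref{eq:spread}, every measurable $\psi$ satisfies
\[
\E\big(S^1_0-\psi(Y^1_0)\big)^2\ge\tfrac18\,\delta^2K^{-2r}\int\chi^2 .
\]
The other permutation has error $1/\sqrt3$, because $S^1$ is independent of $Y^2$.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
We need the upper bound only for large $m$. Let $\varrho\in\mathcal H$ satisfy
$\mathcal C_m(Y)=0$, and put $\varphi_i=\sqrt3\,(\varrho^{-1})_i$. The transition
operator $M$ of $Y$ is self-adjoint on $L^2(\mathbb P_{Y_0})$ and has rank four. Its
orthonormal eigenfunctions $1,\varphi_1,\varphi_2,\varphi_1\varphi_2$ have the
eigenvalues $1>\theta_1/3>\theta_2/3>\theta_1\theta_2/9$.

Let $V_i$ be the space of polynomials in $y_i$ of degree at most $m/4$, and let $\Pi$
be the orthogonal projection onto $V_1\otimes V_2$. By Jackson's theorem, each of the
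four eigenfunctions is uniformly within $Cm^{-r}$ of this space. Hence
$\|M-\Pi M\Pi\|\le Cm^{-r}$. For large $m$ the three largest eigenvalues of $\Pi M\Pi$
are therefore simple, and the second and third have unit eigenvectors within $Cm^{-r}$
of $\varphi_1$ and $\varphi_2$.

Since $\mathcal C_m(Y)=0$, both the inner product and the form
$\E[\psi(Y_0)\psi'(Y_1)]$ factorise on $V_1\otimes V_2$. On this space we thus have
$\Pi M\Pi=M_1\otimes M_2$, where $M_i$ is the compression of $M$ to $V_i$. Each $M_i$
fixes the constants and has its spectrum in $[0,1]$. Choose orthonormal eigenbases of
$M_1$ and $M_2$ that contain the constant $1$. An eigenvector of a simple eigenvalue
is a multiple of a product $\psi_1\otimes\psi_2$ of basis vectors. If neither factor
is $1$, then $1\otimes1$, $\psi_1\otimes1$ and $1\otimes\psi_2$ are three further
eigenvectors with eigenvalues at least as large. So the second and third eigenvectors
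each depend on one variable only. Each $S^i_0$ is thus within $Cm^{-r}$ in $L^2$ of a
function of a single coordinate of $Y_0$.

Suppose that this is the same coordinate for both $i$, say $Y^1_0$. As $\varrho$ is
Lipschitz, $Y^2_0$ is then within $Cm^{-r}$ in $L^2$ of some $\psi(Y^1_0)$. But $Y_0$
has density at most $L^2/2$ on the square, so
$\mathbb P(|Y^2_0-\psi(Y^1_0)|\le t)\le2L^2t$ for all $t>0$. This is a contradiction
for large $m$. Hence $\err(\varrho)\le Cm^{-r}$.
\end{proof}

\begin{remark}
To guarantee accuracy $\varepsilon$, the level must be of order at least
$\varepsilon^{-1/r}$. The capped signature then has $\exp(\varepsilon^{-1/r}/C)$ or
more coordinates. They do not improve the rate, which in (ii) is attained by the
$O(m^4)$ moments of two consecutive samples.

Matching moments by Borsuk--Ulam arguments goes back to Hobby and Rice \cite{HR}.
Recovering sources as eigenfunctions is the idea of slow feature analysis \cite{SZW}.
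Sharp truncation rates are known for signature regression \cite{HSSWZ}. They concern
the approximation of a given path functional, whereas Theorem~\ref{thm:cap} concerns
the exact zeros of an independence criterion.
\end{remark}

\section{Conclusion}
\noindent
The contrast of \cite{SO} does not determine the demixing for any source with two
regularly reversible components. More data, finer grids and higher levels do not help.
A guarantee must either restrict the candidate class or use a different statistic. For
moment contrasts that do characterise independence, the capping error over $C^r$ balls
can be of exact order $m^{-r}$.

Some cases remain open. Theorem~\ref{thm:spurious} gives maps of each finite smoothness
but not $C^\infty$ maps. It does not cover irreversible sources or unbounded copula
densities such as Clayton's. Theorem~\ref{thm:cap} uses transition kernels of finite
rank, and we do not know the capping rate for a general fixed source.

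\appendix
\section{Technical Lemmas and Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:calc}}
By \eqref{eq:omega}, $\Omega$ varies by a bounded factor on unit cubes. Splitting
measures over such cubes and using $\omega*\omega\le C\omega$ proves (a) for $s=t=0$.
The general case follows by distributing the derivatives between the two factors. The
claim about division by $\Omega$ follows from the Leibniz rule and \eqref{eq:omega}.

Mollification increases the norms by at most a constant, and the norms are lower
semicontinuous under convergence of distributions. So it suffices to prove the
remaining estimates for smooth functions on a unit square; dimension one is simpler.
Let $N(\varphi)=\sum_{j\le s}\|\partial^j\varphi\|_{L^1}$ on this square. On a unit
interval we have $\sup|\psi|\le\int(|\psi|+|\psi'|)$. Applying this in one or both
variables shows that $N(\varphi)$ bounds
\begin{equation}\label{eq:mixed}
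\begin{gathered}
\sup|\partial^j\varphi|\quad(j_1<s_1,\ j_2<s_2),\\
\int\sup_{x_2}|\partial^j\varphi|\,dx_1\quad(j_2<s_2),\qquad
\int\sup_{x_1}|\partial^j\varphi|\,dx_2\quad(j_1<s_1).
\end{gathered}
\end{equation}
The first bound gives (b), since a function with bounded gradient is continuous.

Consider a product of derivatives of functions $\varphi_l$ whose orders add up to at
most $s$. At most one factor has full order in $x_1$, and at most one has full order in
$x_2$. If one factor has both, we take it in $L^1$ and the others in $L^\infty$.
Otherwise we use \eqref{eq:mixed}. In either case the product has $L^1$-norm at most
$\prod_lN(\varphi_l)$. The Leibniz and chain rules now give (c).

For (d), consider a term $\psi^{(q)}(x_i)\,\partial^j\varphi$ with $q+j_i\le s_i\le t$.
If $q<t$, then $\psi^{(q)}$ is bounded. If $q=t$, then $j_i=0<s_i$ and
\eqref{eq:mixed} applies. \qed

\subsection{Proof of Lemma \ref{lem:iso}}
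For a density $w$ with distribution function $G$, and for $c\in\{c_1,c_2\}$, define
\[
\phi_v(x)=c(G(x),v)\,w(x),\qquad T_wb(z)=\int_\R\phi_{G(y)}(y-z)\,b(y)\,dy .
\]
The operator $T$ is the composition of these two one-dimensional operators, one acting
in each variable. All choices below are made for $c_1$ and $c_2$ simultaneously.

\emph{Step 1: a convex profile.} Choose $M\ge1$ with
$|\partial_uc|,|\partial_u^2c|\le Mc$, where $u$ is the first argument. Put
$\eta=1/(4M)$ and
\[
w_0(x)=\frac\eta s\Big(1-\frac sR\Big)_+^2,\qquad s=1+|x| .
\]
The integral of $w_0$ increases continuously from $0$ to $\infty$ with $R>1$. We choose
$R$ so that it equals $1$. The function $w_0$ is $C^1$ away from the origin, and for
$1<s<R$ we have
\[
w_0\le\eta/s,\qquad|w_0'|\le\eta/s^2,\qquad w_0''=2\eta/s^3 .
\]
In this range the kernel belonging to $w_0$ satisfies
\[
\phi_v''=c\,w_0''+3(\partial_uc)\,w_0w_0'+(\partial_u^2c)\,w_0^3
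\ \ge\ c\,s^{-3}\,(2\eta-3M\eta^2-M\eta^3)>0 .
\]
So, as a distribution,
\[
\phi_v''=\nu_v-J(v)\,\delta_0,\qquad J(v)=2\eta(1-R^{-2})\,c(\tfrac12,v)>0,
\]
with $\nu_v\ge0$ bounded. Since $\phi_v$ has compact support, $\int\nu_v=J(v)$.

\emph{Step 2: $L_0=(1-\partial^2)T_{w_0}$ is invertible on $L^1(\R)$.} Let $G_0$ be the
distribution function of $w_0$. If $L_0b=0$, then $T_{w_0}b=0$ by Fourier
transformation. Differentiating twice gives
\[
J(G_0(z))\,b(z)=\int\nu_{G_0(y)}(y-z)\,b(y)\,dy .
\]
Replacing $b$ by $|b|$ turns this into an inequality whose two sides have the same
integral. So equality holds for $|b|$ too, that is, $(T_{w_0}|b|)''=0$. An integrable
affine function vanishes, so $T_{w_0}|b|=0$. As $\int\phi_v>0$, this forces $b=0$.
Thus $L_0$ is injective.

Next let $\Lambda_v$ be convolution with the reflection of
$\delta_0+(\phi_v-\nu_v)/J(v)$. Its symbol is
$(1+\xi^2)\widehat{\phi_v}(-\xi)/J(v)$. This never vanishes, because
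$\widehat{\phi_v}(0)>0$ and
\[
\xi^2\operatorname{Re}\widehat{\phi_v}(\xi)=\int(1-\cos\xi x)\,\nu_v(x)\,dx>0
\qquad(\xi\ne0).
\]
By Wiener's lemma, $\Lambda_v$ is invertible on $L^1$.

Let $P_\pm$ be the restrictions to the two half-lines, and let $\tilde L_0$ be the
operator $b\mapsto L_0(b/J(G_0))$. Since $G_0(y)\in\{0,1\}$ for $|y|\ge R$, the
operators
\[
\tilde L_0-\Lambda_1P_+-\Lambda_0P_-\qquad\text{and}\qquad[\Lambda_v,P_\pm]
\]
have integral kernels that vanish for $|y|\ge R$. Their columns depend piecewise
continuously on $y$ in $L^1$, with one-sided limits, and so form a precompact set. These
operators are therefore compact. Hence $P_+\Lambda_1^{-1}+P_-\Lambda_0^{-1}$ inverts
$\tilde L_0$ modulo compact operators, and $L_0$ is Fredholm.

The same argument applies to $1-\theta+\theta c$ for $\theta\in[0,1]$, with the same
$M$ and $w_0$. This gives a norm-continuous path of Fredholm operators, and at
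$\theta=0$ the operator is an invertible convolution. So $L_0$ has index zero. Being
injective, it is invertible.

\emph{Step 3: smoothing the corner.} Let $q=(n-2)/2$, and let $\mu_\epsilon$ be the
probability density with Fourier transform $(1+\epsilon^2\xi^2)^{-q}$. Put
\[
w_\epsilon=w_0*\mu_\epsilon,\qquad D=(1-\partial^2)(1-\epsilon^2\partial^2)^q,
\qquad L_\epsilon=DT_{w_\epsilon}.
\]
Then $Dw_\epsilon=(1-\partial^2)w_0$. Since $w_0'$ is bounded and $w_0''$ is a finite
measure,
\begin{equation}\label{eq:eps}
\|w_\epsilon^{(i)}\|_{L^1}\le C\epsilon^{-(i-2)_+},\qquad
\|w_\epsilon^{(i)}\|_\infty\le C\epsilon^{-(i-1)_+}\qquad(i\le n-1).
\end{equation}
For a general density $w$, the derivative $\phi_v^{(p)}$ equals $c(G,v)\,w^{(p)}$ plus
a linear combination of terms
\begin{equation}\label{eq:terms}
(\partial_u^{l-1}c)(G,v)\,w^{(i_1)}\cdots w^{(i_l)},\qquad l\ge2,\quad
i_1+\dots+i_l\le p-1 .
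\end{equation}

In $D$, the power $\epsilon^{2j}$ multiplies derivatives of order $p\le2j+2$. For
$j\ge1$, estimate the factor of highest order in \eqref{eq:terms} in $L^1$ and the
others in $L^\infty$. By \eqref{eq:eps} this costs at most $\epsilon^{-(2j-1)}$, so
these terms contribute $O(\epsilon)$ in $L^1$. The terms \eqref{eq:terms} with $j=0$
converge in $L^1$, because $w_\epsilon\to w_0$ uniformly and in $W^{1,1}$. The leading
terms add up to $c(G_\epsilon,v)(1-\partial^2)w_0$, and $G_\epsilon\to G_0$ uniformly.
So the kernels of $L_\epsilon$ converge to those of $L_0$ in total variation, uniformly
in $y$. Hence $L_\epsilon\to L_0$ in operator norm on $L^1$.

Fix $\epsilon\le\frac12$ such that $L_\epsilon$ is invertible. For this density,
$D\phi_v=J(v)\delta_0+m_v$ with $|m_v(x)|\le Ce^{-|x|}$.

\emph{Step 4: weights and tails.} Conjugating $L_\epsilon$ by $e^{\lambda|x-y_0|}$
changes it by at most $C\int e^{-|x|}(e^{\lambda|x|}-1)\,dx$ in norm, uniformly in
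$y_0$. So for some $\lambda\in(0,\frac12)$ it is invertible on each space
$L^1(e^{\lambda|x-y_0|}dx)$, with a bound independent of $y_0$. The measures
\[
\Xi_y=\frac{\delta_y-L_\epsilon^{-1}\big[m_{G_\epsilon(y)}(y-\cdot)\big]}
{J(G_\epsilon(y))}
\]
satisfy $L_\epsilon\Xi_y=\delta_y$ and $\int e^{\lambda|z-y|}\,|\Xi_y|(dz)\le C$. A
finite measure annihilated by $L_\epsilon$ lies in $L^1$ and hence vanishes. So $\Xi$
is the kernel of a two-sided inverse on finite measures.

Now fix $a\in(0,\lambda)$. Suppose that the column at $y$ of a kernel has total
variation at most $C'\omega(z-y)$ on every interval $(z,z+1)$. Acting in one variable,
it then has norm at most $CC'$ on $\W^0(\R^2)$, by \eqref{eq:omega}. Such kernels
compose by Fubini's theorem. Hence $L_\epsilon$, acting in either variable, is
invertible on $\W^0(\R^2)$.

Put $w=(1-\sigma)w_\epsilon+\sigma\omega/\|\omega\|_{L^1}$. As $\sigma\to0$ we have
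$w\to w_\epsilon$ in $\W^n(\R)$ and $G\to G_\epsilon$ in $\B^{n+1}(\R)$. Expand $c$ in
a Fourier series and use Lemma~\ref{lem:calc}(c). This shows that the $\phi_v$ converge
in $\W^n(\R)$, uniformly in $v$, and that they are uniformly Lipschitz in $v$. So
$DT_w\to L_\epsilon$ in operator norm on $\W^0(\R^2)$. Fix $\sigma>0$ so small that
$DT_w$ is invertible there. Then $\inf w/\omega>0$.

\emph{Step 5: regularity.} Let $L_i$ be the operator $DT_w$ for $c=c_i$, acting in the
variable $x_i$. By \eqref{eq:terms},
\[
D\phi_v=(1-\sigma)J(v)\,\delta_0+\tilde m_v,
\]
where $v\mapsto\tilde m_v$ is smooth into $\W^1(\R)$. Indeed, $Dw$ is an atom plus an
element of $\W^1$. In each product \eqref{eq:terms}, the factor of highest order lies in
$\W^1$ and the others lie in $\B^2$, so Lemma~\ref{lem:calc}(d) applies.

Write $\tilde m_v(-x)=\sum_{l\in\mathbb Z}\beta_l(x)e^{\ii lv}$, where the norms
$\|\beta_l\|_{\W^1}$ decrease rapidly. With $*_i$ denoting convolution in $x_i$,
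\begin{equation}\label{eq:boot}
L_ib=(1-\sigma)J(G(x_i))\,b+\sum_l\beta_l*_i\big(e^{\ii lG(x_i)}\,b\big).
\end{equation}
Let $s_i\le n+1$. By Lemma~\ref{lem:calc}, multiplication by $J(G(x_i))^{\pm1}$ is
bounded on $\W^s$, and the sum in \eqref{eq:boot} maps $\W^s$ to the space with one
more derivative in $x_i$. Here (a) is applied to the product of $\beta_l$ with a point
mass in the other variable. In particular, $L_i$ is bounded on $\W^s$.

The inverse of $L_i$ on $\W^0$ commutes with translations in the other variable. Taking
difference quotients shows that $L_i$ is invertible on $\W^s$ when $s_i=0$. Solving
\eqref{eq:boot} for its first term then gains one derivative in $x_i$ at a time. So
$L_i$ is invertible on $\W^s$ whenever $s_i\le n+1$.

Finally, $D^{-1}$ is convolution with $\frac12e^{-|x|}*\mu_\epsilon\in\W^n(\R)$. Acting
in $x_i$, it is an isomorphism $D_i^{-1}$ that raises $s_i$ by $n$. Therefore
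\[
T=D_1^{-1}L_1\,D_2^{-1}L_2:\quad
\W^{(n+1,n)}\longrightarrow\W^{(n+1,2n)}\longrightarrow\W^{(2n+1,2n)}
\]
is an isomorphism. \qed

\end{document}
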